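# Identifying Deep Latent Bayesian Networks from Second-Order Moments Under Expansion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the covariance matrix of $n$ observed variables can determine a linear Bayesian network with $n^{2-\delta}$ hidden variables arranged in $n^{1-\delta}$ levels, for any $\delta>0$. It suffices that consecutive levels are joined by regular expanders, whose degree may be constant, and that the graph has large girth. For generic parameters, the network is then the unique explanation of the covariance with the fewest edges, among all linear Bayesian networks. The noise may be Gaussian, no hidden variable has a pure child, and the exponent $2$ is optimal. Beyond logarithmic depth no minor of the covariance vanishes, so these networks are invisible to conditional independence and rank tests. The proof recovers the hidden variables as rank-one matrices in the tangent space of the model. It also gives consistency of penalized likelihood over all DAGs and, for non-Gaussian noise, a polynomial-time algorithm from exact moments.

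## 1 Introduction

Latent variables are often organized in hierarchies, where the hidden causes of the observations have hidden causes of their own. A linear Bayesian network is the simplest model of such a hierarchy. When its noise is Gaussian, the data reveal only the covariance of the observed variables. A basic question is how much hidden structure this one matrix can determine.

Anandkumar, Hsu, Javanmard and Kakade [2] showed that graph expansion makes a hierarchy identifiable. Their method splits the covariance into low-rank and diagonal parts, finds the sparsest basis for the range of the low-rank part, and repeats on the next level. Each level must be at most a third as large as the one beneath it. Thus $n$ observed variables support fewer than $n/2$ hidden variables, in at most $\log_3 n$ levels. Later work on hierarchies covers other graphs but uses the same source of information: a bottleneck in the graph lowers the rank of a submatrix of the covariance.

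The covariance, however, has $n(n+1)/2$ entries. Counting parameters leaves room for sparse networks with order $n^2$ hidden variables and no bottleneck. We prove that expansion yields identifiability almost up to this limit.

### 1.1 Summary of contributions

**Identifiability without bottlenecks.** We consider $D$ hidden levels, each of size $n$, with noise at every node. The observed covariance is
$$\Sigma=\Omega_0+A_1\bigl(\Omega_1+A_2(\Omega_2+\cdots)A_2^\top\bigr)A_1^\top,$$
where the $\Omega_\ell$ are diagonal and the $A_\ell$ are sparse and square. Every term has full rank. Under an expansion condition, and for $2\le D\le n^{1-\delta}$, we show that $\Sigma$ determines the depth, the graph, the weights and the variances (Theorem 3.1). The competing network may be any DAG with no more edges. It need not be layered or expanding, and its observed nodes may have children.

If each hidden node has $d$ children, identifying the parameters requires $D\le(n-1)/(2d)$ even when the graph is known. The exponents of both the depth and the number of hidden variables are therefore optimal.

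**Learning.** For Gaussian data, the BIC score with the ordinary parameter count selects the true graph among all DAGs (Corollary 3.2). If the noise terms have nonzero fifth cumulants, a polynomial-time algorithm recovers the network from exact moments (Theorem 3.4).

**Examples of graphs which can be identified.** The conditions hold when the levels are joined alternately by two suitably labeled copies of a Ramanujan graph (Remark 2.1).

**Limitations.** In the Gaussian case we give neither an efficient algorithm nor a finite-sample bound. The degree must exceed a large constant depending on $\delta$. The girth condition excludes uniformly random layers, which have a few short cycles.

### 1.2 Our techniques

**Tangent spaces.** Write $\Sigma=\sum_v\omega_vm_vm_v^\top$, where $m_v$ is the total effect of node $v$ on the observed variables. Varying $\omega_v$ shows that $m_vm_v^\top$ is tangent to the model. A competing network with no more edges must have the same tangent space, so it suffices to classify the rank-one tangent vectors. This principle comes from the theory of secant varieties and tensor decomposition [6, 7]. Here the summands are constrained by an unknown graph, and the tangent space contains continuous families of spurious rank-one matrices.

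**Routing.** To compute with the tangent space, we degenerate the weights to $n$ disjoint paths through the network. Each $m_v$ then becomes a coordinate vector. Expansion lets us choose the paths so that no two of them pass through siblings more than once. Each pair of siblings, at any depth, then owns an entry of the covariance. Related degenerations give dimensions of secant varieties [10], and disjoint collections of pairs give dimensions of one-level factor models [11].

**Sparsest bases.** Once the $m_v$ are known, the edges are the sparsest linear relations among them. This is the argument of [2], applied to the space of relations.

### 1.3 Related work

**Rank constraints.** Vanishing minors are characterized by trek separation [21]. They underlie identification results for measurement models [20], latent hierarchies [13], and more general partially observed networks [8, 9]. These results do not apply to our deep networks, which have no vanishing minor (Remark 3.3).

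**Scores and algebraic methods.** Ng et al. [17] show that a dimension-penalized score identifies a latent network up to algebraic equivalence, meaning equality of the Zariski closures of the models. They pass from algebraic equivalence to the graph under pure-child assumptions, with the search restricted to graphs satisfying those assumptions. We make this passage without pure children and without restricting the shape of the competitor. Criteria such as [4] concern parameters of a known graph whose hidden nodes are sources.

**Non-Gaussian and deep models.** Adams, Hansen and Zhang [1] characterize when a minimal network is determined by the vectors $m_v$, which they obtain from non-Gaussian or heterogeneous noise. We obtain these vectors from a single covariance matrix. Deep random sparse networks have been learned from nonlinear activations [3] and from the product of their weight matrices [16]. Neither kind of observation is available here.

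## 2 Model and sufficient conditions for identifiability

**Notation.** For vectors $x,y$, write $xy=(xy^\top+yx^\top)/2$ and $x^2=xx^\top$. For subspaces, $UV$ is the span of such products. We write $\operatorname{ch}(v)$ and $\operatorname{pa}(v)$ for children and parents. *Siblings* are distinct nodes with a common parent, and a *root* is a node without parents.

### 2.1 Overview of linear networks

A *linear network* is a DAG whose nodes include the observed nodes $[n]$, together with equations
$$h(u)=\sum_{v\in\operatorname{pa}(u)}a_{uv}h(v)+\eta(u).$$
The noise terms are centered and uncorrelated, with variances $\omega_u>0$. We exclude isolated hidden nodes. The observed vector is $\sum_v\eta(v)m_v$, where
$$m_v=\mathbf 1_{v\in[n]}\,e_v+\sum_{u\in\operatorname{ch}(v)}a_{uv}m_u,\qquad \Sigma=\sum_v\omega_vm_v^2.\tag{1}$$
Let $\mathcal M(G)$ be the set of covariances arising from a graph $G$.

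Relabeling or rescaling hidden variables preserves $\Sigma$. One can also subdivide an edge without changing $\Sigma$, so uniqueness among all DAGs requires a bound on the number of edges.

### 2.2 Sufficient conditions for identifiability

Fix $\delta\in(0,1/2)$, and let $d_0=d_0(\delta)$ be sufficiently large.

**Condition 1 (Hierarchy).** The graph $G$ has levels $L_0=[n],L_1,\dots,L_D$, each of size $n$, where $2\le D\le n^{1-\delta}$. Every edge goes from some $L_\ell$ to $L_{\ell-1}$.

**Condition 2 (Graph expansion).** For some $d_0\le d\le n^{1/d_0}$, the bipartite graph between any two consecutive levels is $d$-regular. The second singular value of its $n\times n$ adjacency matrix is at most $\lambda d$, where $\lambda=d^{-\delta}$. The undirected graph $G$ has no cycle shorter than $g=\delta\log_dn$.

**Condition 3 (Parameter genericity).** The weights and variances are algebraically independent over $\mathbb Q$.

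Condition 3 holds almost surely if the parameters have a joint density. We write $E$ for the edge set, $\operatorname{lev}(v)$ for the level of $v$, and $H=nD$ for the number of hidden nodes. Thus $|E|=dH$.

**Remark 2.1.** Let $d-1$ be a sufficiently large prime congruent to $1$ modulo $4$. For infinitely many $n$, Condition 2 can be met at every depth.

Remark 2.1 is proved in Appendix E.

## 3 Identifiability result and algorithm

**Theorem 3.1 (Identifiability from the covariance).** *Assume Conditions 1–3, and let $G'$ be any DAG with at most $|E|$ edges. If $\Sigma$ lies in the closure of $\mathcal M(G')$, then $G'=G$ up to relabeling hidden nodes. Any parameters on $G'$ that produce $\Sigma$ equal the true ones up to relabeling and rescaling hidden variables.*

**Corollary 3.2 (Consistency).** *Assume also that the noise is Gaussian. Given $N$ independent samples, score each DAG $G'$ by its supremal log-likelihood minus $\frac12(n+|E'|)\log N$. With probability tending to one as $N\to\infty$, the unique maximizer, up to relabeling, is $G$.*

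These are proved in Appendices A.1 and A.2. The next remark, proved in Appendix E, shows that the information they use is not carried by ranks.

**Remark 3.3.** Under Conditions 1–3, if $D\ge6\ln n$, every minor of $\Sigma$ is nonzero.

The proof of Theorem 3.1 shows that the matrices $m_v^2$ are linearly independent. This makes the simultaneous diagonalization method for tensors [5, 14] applicable.

> **DeepLearn.** *Input:* $\Sigma$ and the fifth cumulant tensor $K$ of the observed vector.
>
> 1. Draw Gaussian vectors $\zeta,\zeta'$. Let $K(\zeta)$ be the $n^2\times n^2$ matrix obtained by contracting one index of $K$ with $\zeta$.
> 2. Compute the eigenvectors of $K(\zeta)K(\zeta')^+$ with nonzero eigenvalue. Write each as $\pm m\otimes m$.
> 3. Assign the coordinate vectors to $L_0$. For $\ell=1,2,\dots$, express the unassigned vectors in the basis $L_{\ell-1}$. Those with the fewest nonzero coordinates form $L_\ell$, and their coordinates are the weights.
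> 4. Solve (1) for the variances.

**Theorem 3.4 (Recovery with non-Gaussian noise).** *Assume Conditions 1–3, and let the noise terms be independent with nonzero fifth cumulants. With probability one, DeepLearn returns the network up to relabeling and rescaling. It uses one eigendecomposition and $\operatorname{poly}(n)$ further arithmetic operations.*

Theorem 3.4 is proved in Appendix A.3.

## 4 Tangent spaces and routings

For any linear network, let $c_v$ be the covariance of the observed vector with $h(v)$. If $\pi(y,v)$ is the total weight of the directed paths from $y$ to $v$, then
$$c_v=\sum_y\omega_y\pi(y,v)m_y=\omega_vm_v+\sum_{p\in\operatorname{pa}(v)}a_{vp}c_p.\tag{2}$$
Differentiating (1) gives $\partial\Sigma/\partial\omega_v=m_v^2$ and $\partial\Sigma/\partial a_{uv}=2m_uc_v$. Let $T$ be the complex span of these derivatives.

From now on, assume Conditions 1–3. For hidden $v$, put $U_v=\operatorname{span}\{m_u:u\in\operatorname{ch}(v)\}$. For observed $v$, put $U_v=\operatorname{span}(e_v)$. A *root plane* is a space $\operatorname{span}(m_r,m_u)$, where $r$ is a root and $u$ is its child. A vector in it is *interior* if both coefficients are nonzero.

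**Proposition 4.1 (Rank-one tangent vectors).**

- (a) *The dimension of $T$ is $n+|E|$. The sum $T_0=\sum_vm_vU_v$ is direct.*
- (b) *If $x^2\in T$, then $x$ is a multiple of some $m_v$ or lies in a root plane.*
- (c) *If $x$ is interior to a root plane $F$ and $xx'\in T$, then $x'\in F$.*

The *family* of a hidden node $v$ is $\{v\}\cup\operatorname{ch}(v)$. Equation (1) gives a linear relation supported on each family.

**Lemma 4.2 (Sparsest relations).** *A nonzero linear relation among the $m_v$ is either a multiple of a family relation, with $d+1$ terms, or has at least $2d$ terms.*

A *routing* consists of a perfect matching between every two consecutive levels. It partitions the nodes into $n$ paths. The *color* $\phi(v)\in[n]$ is the observed end of the path through $v$. For hidden $v$, let $Q_v=\phi(\operatorname{ch}(v))$. Two distinct colors *meet at* $v$ if both belong to $Q_v$.

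Put $s=\lfloor g/10\rfloor$. Relative to a node $w$, a color is *local* if it appears within distance $6$ of $w$. A meeting at $v$ is *remote* if $|\operatorname{lev}(v)-\operatorname{lev}(w)|\ge s$.

**Lemma 4.3 (Routing).** *There is $k=k(\delta)$, with $20k^3\le d_0$, such that for every node $w$ some routing has the following properties.*

- (R0) *No three or four distinct colors meet in a cycle at distinct nodes whose levels differ by at most $2s$.*
- (R1) *Any two colors meet at most once.*
- (R2) *For each hidden $v$, a color outside $Q_v$ meets at most $k$ colors of $Q_v$.*
- (R3) *Every set of at least $d-3$ pairwise meeting colors is contained in some $Q_v$.*
- (R4) *Relative to $w$, no two local colors meet remotely.*

These three statements are proved in Appendices B, C and D.

## A Proof of the theorems

### A.1 Proof of Theorem 3.1

Primes refer to $G'$.

**Step 1: The tangent spaces agree.** By Proposition 4.1(a) and the Jacobian criterion, the entries of $\Sigma$ have transcendence degree $n+|E|$ over $\mathbb Q$. With hidden variances normalized to one, $\mathcal M(G')$ is parametrized by rational-coefficient polynomials in $n+|E'|$ variables. Hence $|E'|=|E|$, the two models have the same Zariski closure, and $\Sigma$ is a generic point of it.

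It follows that $\Sigma$ has a complex preimage under this parametrization, that every preimage has algebraically independent coordinates, and that $T'=T$ at every preimage. Fix one. Rescale its hidden variables by independent transcendentals, so that all of $(a',\omega')$ are algebraically independent.

By dimension, the kernel of the Jacobian at $(a',\omega')$ consists exactly of the infinitesimal rescalings
$$\dot a'_{uv}=(\sigma_u-\sigma_v)a'_{uv},\qquad\dot\omega'_v=2\sigma_v\omega'_v,\qquad\sigma|_{[n]}=0.\tag{3}$$
We draw three consequences.

- Every node has a directed path to an observed node. Otherwise $m'_v=0$, and changing only $\omega'_v$ is in the kernel. This contradicts (3), since $v$ is not isolated.
- The squares $m_v'^2$ are independent, because $\dot a'=0$ forces $\sigma=0$.
- If $r'$ is a hidden root, the matrices $m'_{r'}m'_y$ and $m_y'^2$, for $y\in\operatorname{ch}'(r')$, are independent. A dependence gives a kernel vector that fixes $\omega'_{r'}$ and all weights not leaving $r'$. Then $\sigma_{r'}=0$, and following paths to observed nodes gives $\sigma=0$ elsewhere.

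Consequently,
$$\text{the children of a hidden root of }G'\text{ do not have their vectors in one plane.}\tag{4}$$
Indeed, the square of a plane has dimension three, so the root would have just one child. Its vector would then be parallel to that child's.

**Step 2: The lower levels are present.** Since $m_y'^2\in T$, each $m'_y$ is parallel to some $m_v$ or is interior to a root plane. In the first case we say that $y$ *represents* $v$.

In the direct sum $T_0$, the component of $\Sigma$ at $v$ is $\omega_vm_v^2\ne0$. Squares of vectors in root planes have components only at levels $D-1$ and $D$. Thus every node of level at most $D-2$ is represented.

**Step 3: Interior vectors do not occur.** Suppose $m'_z$ is interior to the root plane $F=\operatorname{span}(m_r,m_u)$. Let $r'$ be a root of $G'$ that equals $z$ or is an ancestor of $z$. We claim that the vectors of $r'$ and its children lie in $F$. If $r'=z$, then $m'_zm'_y\in T$ for each child $y$, and the claim follows from Proposition 4.1(c).

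Suppose $r'\ne z$. For each child $y$ of $r'$, the square of $\operatorname{span}(m'_{r'},m'_y)$ lies in $T$, so this span is a root plane. In particular, by Lemma 4.2, $r'$ does not represent a child of $u$. The space
$$F^+=\operatorname{span}(m'_z)+U_u=\operatorname{span}(m_r)+U_u$$
is therefore spanned by vectors of nodes of $G'$ other than $r'$. It is thus defined over the field generated by the weights $a'$ that do not leave $r'$.

Choose a parent $v$ of $z$ on a directed path from $r'$. Since $m'_zc'_v\in T$, we have $c'_v\in F\subseteq F^+$. By (2) and the algebraic independence of the variances, $m'_{r'}\in F^+$. By (1) and the independence of the weights leaving $r'$, the vectors of all its children lie in $F^+$ too.

By Lemma 4.2, the only nodes of $G$ with vectors in $F^+$ are $r$, $u$ and the children of $u$. So $F$ is the only root plane in $F^+$, which proves the claim.

If $r'$ is hidden, the claim contradicts (4). If $r'$ is observed, (1) gives $e_{r'}\in F$, contradicting Lemma 4.2.

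**Step 4: The edges agree.** The squares are independent in both networks, and both sums in (1) equal $\Sigma$. Representation is therefore a bijection between the nodes, and $G'$ has $H$ hidden nodes.

By Lemma 4.2, each of them has at least $d$ children. Since $|E'|=dH$, each has exactly $d$, and observed nodes have none. Thus the bijection fixes the observed nodes. Identify the node sets and rescale so that $m'_v=m_v$. Then $\omega'=\omega$.

The relation (1) of a hidden node $v$ in $G'$ is a multiple of the family relation of some node $\rho(v)$ in $G$. These relations are independent by acyclicity, so $\rho$ is a permutation. Since $v$ belongs to the family of $\rho(v)$, we have $\operatorname{lev}(\rho(v))\ge\operatorname{lev}(v)$, with equality only if $\rho(v)=v$. Summing over $v$ shows that $\rho$ is the identity. The graphs and weights therefore agree. ∎

### A.2 Proof of Corollary 3.2

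There are finitely many other graphs with at most $|E|$ edges, and their models lie at positive distance from $\Sigma$. With probability tending to one, each loses $\Omega(N)$ in log-likelihood relative to $\Sigma$.

A graph with more edges gains no more than the unrestricted Gaussian model does, which is $O_P(1)$. It pays an additional penalty of at least $\frac12\log N$. ∎

### A.3 Proof of Theorem 3.4

We have $K=\sum_v\kappa_vm_v^{\otimes5}$, where $\kappa_v\ne0$. By Proposition 4.1(a), the matrix $B$ with columns $m_v\otimes m_v$ has full column rank. Hence
$$K(\zeta)K(\zeta')^+=B\operatorname{diag}\left(\frac{\langle m_v,\zeta\rangle}{\langle m_v,\zeta'\rangle}\right)B^+.$$
The ratios are almost surely nonzero and distinct, so Step 2 recovers every $m_v$ up to scale. Each level is a basis (see Appendix B.1). In the basis $L_{\ell-1}$, vectors of level $\ell$ have $d$ nonzero coordinates, and those of higher levels have more by Lemma 4.2. The system in Step 4 has a unique solution. ∎

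## B Proof of Proposition 4.1

The space $T_0$ is the limit of $T$ when the variances decrease rapidly with the level. We study $T_0$ first.

### B.1 Sibling products

Let $a^\circ$ assign weight one to the edges of a routing from Lemma 4.3 and zero to the others. At $a^\circ$ we have $m_v=e_{\phi(v)}$. In particular, each level is a basis of $\mathbb C^n$ for generic weights.

Put $S=\sum_vU_v^2$. By induction on the level, $S$ is spanned, for all weights, by the $e_i^2$ and the products $m_um_{u'}$ of siblings. At $a^\circ$ these are distinct monomials, by (R1). They therefore form a basis of $S$ for generic weights. The same holds with the $e_i^2$ replaced by the squares of any one level.

Put $N_v=m_vU_v+\operatorname{span}\{m_u^2:u\in\operatorname{ch}(v)\}\subseteq T_0$.

**Lemma B.1.** *For hidden $v$, the two summands of $N_v$ are independent, and $\dim N_v=2d$. Let $y\in U_v$.*

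- (i) *If $y^2\in N_v$, then $y\in\operatorname{span}(m_v,m_u)$ for some child $u$.*
- (ii) *If $m_uy\in N_v$ for a child $u$, then $y\in\operatorname{span}(m_v,m_u)$.*

*Proof.* Modulo $m_v$, any $d-1$ children are independent. So the rank of $\sum_u\alpha_u\bar m_u^2$ equals the number of nonzero coefficients if that number is below $d$, and is at least $d-2$ otherwise. This gives the first assertion and (i).

In (ii), a nonzero product $\bar m_u\bar y$ is such a sum with at most two terms. Its range contains $\bar m_u$, so one term belongs to $u$. Reducing modulo $\bar m_u$ shows that there is no other term. ∎

The natural map
$$\bigoplus_{v\text{ hidden}}U_v^2/N_v\longrightarrow S/T_0\tag{5}$$
is onto. Its domain has dimension $H\bigl(\binom d2-d\bigr)$, while $\dim S=n+H\binom d2$. Thus $\dim T_0\ge n+dH$. Since $T_0$ has $n+dH$ generators, equality holds. Hence the sum defining $T_0$ is direct, and (5) is an isomorphism.

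### B.2 Rank-one elements of $T_0$

**Lemma B.2.** *If $x^2\in T_0$, then $x\in\operatorname{span}(m_v,m_u)$ for some edge $v\to u$.*

*Proof.* Normalize a coordinate of $x$ to one, and write $x^2=\sum_vm_vy_v$ with $y_v\in U_v$. If only observed nodes contribute, $x$ is a coordinate vector. Otherwise take a contributing node $v$ of maximal level $\ell$. Let $\mathbb F$ be the field generated by the weights leaving levels below $\ell$.

Number the children of $v$, and let $a_i,y_i$ be the coordinates of $m_v,y_v$ in their basis. The coordinates of $x^2$ at their sibling products are
$$q_{ij}=a_iy_j+a_jy_i\qquad(i\ne j).$$
These lie in $\mathbb F(x)$, because all basis elements involved in $x^2$ are defined over $\mathbb F$.

If $y=\zeta a$, then all the $a_i$ are rational functions of $q,\zeta,a_1$. Otherwise we may assume $a_1y_2\ne a_2y_1$. The equations for $q_{1j},q_{2j}$ then express each remaining $a_j$ through $q,a_1,a_2,y_1,y_2$. In either case $\mathbb F(x)$ has transcendence degree at least $d-4$ over $\mathbb F$.

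Let $\mathcal X$ be the Zariski closure over $\overline{\mathbb Q}$ of the point consisting of these lower weights and $[x]\in\mathbb P^{n-1}$. It is irreducible. Its projection to the space of lower weights is proper and dominant, so every fiber is nonempty and has dimension at least $d-4$. The fiber over $a^\circ$ thus contains a point $x^\circ$ with at least $d-3$ nonzero coordinates.

Let $S_\ell=\sum_{\operatorname{lev}(w)\le\ell}U_w^2$. Membership of the square in $S_\ell$ is a closed condition wherever the basis of $S_\ell$ stays independent, so it holds at $(a^\circ,x^\circ)$. The colors in the support of $x^\circ$ therefore meet pairwise at levels at most $\ell$. By (R3) and (R1), they lie in $Q_w$ for some $w$ of level at most $\ell$.

Let $Z=\operatorname{span}\{e_j:j\notin Q_w\}$. Near $(a^\circ,x^\circ)$ on $\mathcal X$, write $x=y+z$ with $y\in U_w$ and $z\in Z$. Then
$$z(2y+z)=x^2-y^2\in S_\ell.$$
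At $(a^\circ,x^\circ)$, the map $z'\mapsto z'(2y+z)\bmod S_\ell$ is injective on $Z$. Indeed, by (R2), each $j\notin Q_w$ fails to meet some color in the support of $x^\circ$. Injectivity is an open condition, so it holds at the generic point, and there $z=0$.

Thus $x\in U_w$. By (5), $x^2\in N_w$, and Lemma B.1 applies. ∎

### B.3 Localization

Fix a node $w$. Put $U=U_w$, $\ell_0=\max(\operatorname{lev}(w)-2,0)$ and $\ell_1=\max(\operatorname{lev}(w)-1,0)$.

Let $W$ consist of the nodes within distance two of $w$, together with their descendants of level at least $\ell_0$. Put $W_0=W\cap L_{\ell_0}$ and $W_+=W\setminus W_0$. The edges leaving $W_+$ form a tree on $W$, of radius at most $6$ around $w$. The space $V=\operatorname{span}\{m_v:v\in W\}$ has a basis indexed by $W_0$.

**Lemma B.3.** $S\cap(V^2+U\mathbb C^n)=\sum_{v\in W_+}U_v^2$.

*Proof.* Use the basis of $S$ formed by the squares of level $\ell_0$ and the sibling products. The squares from $W_0$ and the products with parent in $W_+$ belong to the right side. Call the remaining basis elements *far*. It suffices to show that they are independent modulo $V^2+U\mathbb C^n$. That space has constant dimension whenever all levels are bases, so one such choice of weights suffices.

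Take the routing of Lemma 4.3 for $w$. First observe that
$$\text{two colors of }\phi(W)\text{ can meet only at a node of }W_+.\tag{6}$$
A remote meeting is excluded by (R4). Any other meeting outside $W_+$, together with the two routing paths and a path in $W$, gives a closed walk of length at most $2s+16<g$. It uses a non-routing edge leaving the meeting node exactly once, so it contains a cycle. This contradicts Condition 2.

Give routing edges weight $1$ and other edges weight $\tau$. Change coordinates so that $m_v=e_{\phi(v)}$ on $L_{\ell_1}$. Then $U=\operatorname{span}\{e_i:i\in I\}$, where $I=Q_w$, or $I=\{w\}$ if $w$ is observed. For a node $z$ of color $i$,
$$m_z=e_i\pm\tau\sum_y\ \sum_{i'\in Q_y\setminus\{i\}}e_{i'}+O(\tau^2).\tag{7}$$
Here $y$ ranges over the nodes of color $i$ with levels in $(\ell_1,\operatorname{lev}(z)]$ for the plus sign, or in $(\operatorname{lev}(z),\ell_1]$ for the minus sign.

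Delete the coordinates in $I$ and let $\tau\to0$. A basis of $(V/U)^2$ tends to the monomials in the colors $\phi(W)\setminus I$. By (6) and (R1), far elements with no color in $I$ tend to distinct further monomials.

Consider a remaining far element $m_zm_{z'}$, with colors $i\in I$ and $j$. By (6), $j\notin\phi(W)$. Divide this element by $\tau$ before taking the limit.

All parents of $w$ and of its children lie in $W_+$, so $z$ is neither $w$ nor a child of $w$. The sum in (7) therefore includes a node $y\in W_+\setminus\{w\}$: take its term nearest level $\ell_1$, or the next term if that one is $w$. By (R2), some $i'\in Q_y\setminus\{i\}$ does not meet $j$. By (R1), $i'\notin I$. Moreover, $i'$ meets no color of $I\setminus\{i\}$, since by (6) and (R1) this would give a triangle forbidden by (R0).

The limit of our element contains the monomial $e_{i'}e_j$. This monomial occurs in none of the unscaled limits, since $i'$ and $j$ do not meet and $j\notin\phi(W)$. If it occurs in the limit of a rescaled element, that element has color $j$ and a color of $I$ meeting $i'$. By (R1), it is the same element.

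The limits are therefore independent, and independence holds for small $\tau\ne0$. ∎

Let $P=\operatorname{span}\{m_p:p\in\operatorname{pa}(w)\}$, and choose a complement $Z$ of $U+P$. For each non-root parent $p$, let $\psi_p^0$ be a combination of the vectors of all parents of $p$, with nonzero coefficients. Let $x_0=m_w+\beta m_u$ for a child $u$ of $w$, or $x_0=m_w$ (so $\beta=0$) if $w$ is observed.

**Lemma B.4.** *The vectors $m_p$ are independent modulo $U$. Suppose that*
$$R=\xi+\sum_py_pm_p+\sum_{p<p'}\mu_{pp'}m_pm_{p'}+\sum_{p\text{ non-root}}\nu_p(\psi_p^0)^2+x_0z\in T_0,$$
*where $p,p'\in\operatorname{pa}(w)$, $\xi\in U^2$, $y_p\in U$ and $z\in Z$. Then $z$, $\mu$ and $\nu$ vanish, each $y_p$ is a multiple of $m_w$, and $\xi\in N_w$.*

*Proof.* By Lemma B.3, $R\in\sum_{v\in W_+}U_v^2$. Hence $x_0z\in V^2$, and so $z\in V$.

The space $V$ is generated by the nodes of $W$, subject only to the family relations of $W_+$. The incidence graph between these nodes and families is a tree. Deleting a node $y$ splits it into *branches*, one for each family containing $y$. Correspondingly, $V/m_y$ is a direct sum of branch spaces. Each $U_v$ with $v\in W_+$ maps into one branch, so $R$ has no cross terms between branches. Taking $y=w$ also proves the first assertion of the lemma.

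Take $y=p$, a non-root parent of $w$. Only $\nu_p(\psi_p^0)^2$ contributes a cross term between the branches of two parents of $p$. Hence $\nu_p=0$.

Next let $y\ne w$ belong to a family containing $w$. All remaining factors in $R$, except possibly $z$, lie in the branch containing $w$. Also $x_0\ne0$ modulo $m_y$. Thus $z$ has zero component in every other branch at $y$. As $y$ varies, these other branch spaces form a direct decomposition of $V/(U+\sum_pU_p)$. Consequently $z=z_w+\sum_pz_p$, with $z_w\in U$ and $z_p\in U_p$.

Finally take $y=w$. The cross terms give $\mu=0$ and
$$\bar y_p\otimes\bar m_p+\bar x_0\otimes\bar z_p=0.\tag{8}$$
If $\beta\ne0$, this gives $z_p\in\operatorname{span}(m_w,m_p)$. If $\beta=0$, it gives $\bar y_p=0$, so $\xi+m_wz\in T_0$. Then (5) gives $m_wz_p\in N_p$, and Lemma B.1(ii) again gives $z_p\in\operatorname{span}(m_w,m_p)$.

In both cases $z\in U+P$, so $z=0$. We may now take all $z_p=0$ in (8), obtaining $\bar y_p=0$. Thus $\xi\in T_0\cap U^2=N_w$. ∎

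### B.4 From $T_0$ to $T$

The assertions of the proposition are first-order statements about the parameters. By quantifier elimination, it suffices to prove them at one algebraically independent parameter point, over any algebraically closed field of characteristic zero.

We use complex Puiseux series in $t$. Take generic complex weights and $\omega_v=t^{\operatorname{lev}(v)}\omega_v^0$, with generic complex $\omega_v^0$. A vector is *integral* if it has no negative powers of $t$, and its *reduction* is its value at $t=0$.

Put $f_v=c_v/\omega_v$. By (2),
$$f_v=m_v+t\psi_v,\qquad\psi_v=\sum_{p\in\operatorname{pa}(v)}b_{vp}f_p,$$
with nonzero constants $b_{vp}$. For hidden $v$, both $m_vf_v$ and $m_v\psi_v$ are combinations of edge derivatives, and hence so is $m_v^2$.

Thus $T$ is spanned by the $e_i^2$ and the $m_uf_v$ for edges $v\to u$. These reduce to a basis of $T_0$. This proves (a), and shows that integral elements of $T$ reduce into $T_0$. For hidden $p$ we also have
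$$f_p^2=m_pf_p+t\,m_p\psi_p+t^2\psi_p^2\equiv t^2\psi_p^2\pmod T.\tag{9}$$

Fix $w,x_0,U,Z$ as in Lemma B.4. Put $P_t=\operatorname{span}\{f_p:p\in\operatorname{pa}(w)\}$. Let $T_w\subseteq T$ be spanned by $Uf_w$, $m_wP_t$, and the squares of $w$, its children, and those of its parents that are roots.

**Claim.** *Let $\hat x$ be integral with reduction a nonzero multiple of $x_0$. If $Q\in(U+P_t)^2$, $z\in Z$ and $Q+\hat xz\in T$, then $z=0$ and $Q\in T_w$.*

To prove this, choose constant complements $\Xi$ of $N_w$ in $U^2$ and $U'$ of $m_w$ in $U$. Modulo $T_w$, the element $Q$ is a combination of $\Xi$, the spaces $U'f_p$, the products $f_pf_{p'}$ with $p<p'$, and the squares $f_p^2$ of non-root parents. Replace these squares using (9). By Lemma B.4, the resulting generators, a basis of $\hat xZ$ and our basis of $T$ have independent reductions. They are therefore independent, which proves the claim.

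Now let $y,y'\in U$ and $q,q'\in P_t$. If $(y+q)(y'+q')\in T_w$, comparing components gives $y''\in U$ such that
$$qq'\in\operatorname{span}\{m_p^2:p\in\operatorname{pa}(w)\text{ is a root}\},\tag{10}$$
$$yy'-m_wy''\in\operatorname{span}\{m_w^2,\ m_u^2:u\in\operatorname{ch}(w)\},\tag{11}$$
$$\bar y\otimes q'+\bar y'\otimes q=t\,\bar y''\otimes\psi_w.\tag{12}$$
Bars denote classes modulo $m_w$.

*Proof of (b).* Let $x^2\in T$ with $x\ne0$. By Lemma B.2, we can scale $x$ to be integral with reduction $x_0$, for a suitable $w$. Write $x=y+q+z$ along $U\oplus P_t\oplus Z$. Since $x^2=(y+q)^2+(2x-z)z$, the claim gives $z=0$ and (10)–(12), with $y'=y$ and $q'=q$.

If $w$ is a root, Lemma B.1(i) places $x$ in a root plane. Otherwise, (10) shows that $q$ is zero or a multiple of one root parent's vector. Since $\psi_w$ involves all $d$ parents, (12) forces $\bar y''=0$.

We deduce that $y$ is a multiple of $m_w$. This is automatic for observed $w$. For hidden $w$, Lemma B.1(i) gives $y=\alpha m_w+\alpha'm_{u'}$ for a child $u'$, and $\alpha\ne0$ because $y$ reduces to $x_0$. The directness of $N_w$ and (11) give $\bar y''=2\alpha\alpha'\bar m_{u'}$, so $\alpha'=0$. Thus $x=\alpha m_w+q$, as required.

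*Proof of (c).* Let $x$ be interior to $F=\operatorname{span}(m_r,m_u)$, scaled to be integral with nonzero reduction.

If the reduction involves $m_r$, take $w=r$. The claim gives $x'\in U_r$ and $xx'\in N_r$. Hence $m_ux'\in N_r$, and Lemma B.1(ii) gives $x'\in F$.

Otherwise take $w=u$, and scale so that $x=m_w+\alpha m_r$ with $\alpha\ne0$. The claim gives $x'=y'+q'$. By (10), $q'$ is a multiple of $m_r$. Equation (12) reads $\alpha\bar y'\otimes m_r=t\bar y''\otimes\psi_w$, which forces $\bar y'=0$. Hence $x'\in F$. ∎

## C Proof of Lemma 4.2

The family relations form a basis of all relations. Consider a combination with nonzero coefficients $\alpha_v$ on a set $J$ of at least two hidden nodes, and put $\alpha_u=0$ outside $J$. Its coefficient at a node $u$ is
$$\alpha_u-\sum_{v\in J\cap\operatorname{pa}(u)}a_{uv}\alpha_v.$$
If this vanishes for $u\in J\cup\operatorname{ch}(J)$, it expresses one weight entering $u$ through the other weights entering $u$ and the ratios of the $\alpha_v$. By algebraic independence, this happens for at most $|J|-1$ nodes. The relation therefore has at least $|\operatorname{ch}(J)\setminus J|+1$ terms.

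Take the two lowest nodes of $J$. If their levels agree, they share at most one child, and none of their children is in $J$. Otherwise their children are disjoint, and at most one is in $J$. In either case $|\operatorname{ch}(J)\setminus J|\ge2d-1$. ∎

## D Proof of Lemma 4.3

Here $o(1)$ denotes a quantity tending to zero as $d_0\to\infty$ with $\delta$ fixed. Thus $d=n^{o(1)}$, and $g\ge\delta d_0$ is large. Put $\kappa=\delta^2/20$ and $k=\lceil(30/\kappa)^2\rceil$.

Property (R0) holds for every routing. A cycle of meetings, joined along the routing paths, gives a closed walk of length at most $4(2s+2)<g$. It uses a non-routing edge at each meeting exactly once, so it would contain a cycle.

### D.1 A random construction

Color $L_0$ by a uniformly random permutation; the colors can be renamed at the end. Suppose $L_0,\dots,L_{\ell-1}$ are colored, so that all meetings of level at most $\ell$ are known.

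Call an edge $v\to u$ with $v\in L_\ell$ *forbidden* if a sibling of $v$ has a child $u'$ such that $\phi(u)$ and $\phi(u')$ have already met. If some node is incident to more than $d/10$ forbidden edges, stop. Otherwise, color $L_\ell$ by a perfect matching of allowed edges, chosen as below. Since $G$ has no four-cycles, this maintains (R1).

We obtain the matching by random sparsification, as in [18]. Each node on either side independently selects a uniformly random set of $C=\lceil20\delta^{-1}\ln d\rceil$ allowed edges.

Suppose the selected edges contain no perfect matching. A minimal Hall violator on a suitable side gives a set $X$ of $b$ nodes whose selections all land in a set $Y$ of $b-1\le n/2$ nodes, with $X\cup Y$ connected. These selections contain a cycle, so $b\ge g/2$. The expander mixing lemma [12] gives
$$e(X,Y)\le d|X||Y|/n+\lambda d\sqrt{|X||Y|}\le0.6\,db.$$
By the AM–GM inequality, all selections of $X$ land in $Y$ with probability at most $(2/3)^{Cb}$. There are at most $2n(ed)^{2b}$ connected sets of size $2b-1$, and each determines $X$ and $Y$. The failure probability is thus at most
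$$\sum_{b\ge g/2}2n\,d^{-4b/\delta}\le4/n.$$

Condition on success and take any perfect matching of selected edges. Disjoint edges were selected independently. Hence, given the past and with $\Gamma=5C$,
$$\mathbb P(b\text{ given edges are all in the matching})\le(\Gamma/d)^b.\tag{13}$$

### D.2 Comparison with independent walks

A *pattern* is a set of $J$ pairs $(i,v)$. It *occurs* if each listed color $i$ visits the listed node $v$.

Under $\mathbb P^*$, let the colors follow independent walks, starting uniformly in $L_0$ and moving to uniformly random parents. Their transition probabilities over $b$ steps satisfy $|p(u,v)-1/n|\le\lambda^b$. Put $M=\lceil\log(2n)/\log(1/\lambda)\rceil$. We claim that
$$\mathbb P(\text{the pattern occurs})\le(3\Gamma^M)^J\,\mathbb P^*(\text{the pattern occurs}),\qquad3\Gamma^M=n^{o(1)}.\tag{14}$$

We may assume that no color is listed twice at one level. For a pair $(i,v)$, let $v^-$ be the preceding listed node of color $i$, if there is one. Assign the pair the interval of levels ending at $\operatorname{lev}(v)$ and beginning at the largest of $0$, $\operatorname{lev}(v)-M$ and $\operatorname{lev}(v^-)$. At level $\ell$, give it the following factor.

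- Before the interval, the factor is $\Gamma^Mp(v^-,v)$ if the interval begins at $v^-$, and $3\Gamma^M/(2n)$ otherwise.
- During the interval, it is $\Gamma^{\operatorname{lev}(v)-\ell}p(u_\ell,v)$, where $u_\ell$ is the position of color $i$.
- After the interval, it is the indicator that $v$ has color $i$.

Set the product to zero if the construction stops before the last listed level. The product is a supermartingale: by (13), a step does not increase its expectation, and opening an interval does not increase its value.

Initially, $b$ given colors occupy $b$ given nodes with probability at most $(e/n)^b$. So an interval beginning at level $0$ with no preceding node contributes at most $e\Gamma^M/n$ to the initial expectation.

Under $\mathbb P^*$, a pair contributes $p(v^-,v)$, or $1/n$ if it has no preceding node. The former is at least $1/(2n)$ when the gap is at least $M$. Comparing factors proves (14).

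We use (14) with the following estimate. Under $\mathbb P^*$, fix the trajectory of one color and the position of another color at one level. The expected number of levels, at distance at least $s-7$ from that level, where the two occupy siblings is at most
$$d^2\bigl(D/n+4\lambda^{s-7}\bigr)\le n^{-\kappa}.\tag{15}$$
If no position of the second color is fixed, the same bound holds for all levels together.

### D.3 Excluding bad configurations

Consider the following events, among the nodes colored before the construction stops.

**(A)** For some node $z$ and color $j$, there are $k$ colors local to $z$ that each meet a partner remotely from $z$. Each partner is local or equal to $j$, and is not one of those $k$ colors.

For fixed $z,j$, a witness has at most $4k$ pairs. Choose the local nodes and the assignment of partners in $d^{O(k)}$ ways. For each local color, the $n$ choices of name cancel the probability $1/n$ of visiting its node. Given the partners' walks, each of the $k$ colors contributes at most $n^{-\kappa}$, by (15). Therefore (14) gives
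$$\mathbb P(\mathrm A)\le n^{3-\kappa k+o(1)}=o(1).$$
The same argument with one color, one local partner and $z=w$ shows that (R4) fails with probability at most $n^{-\kappa+o(1)}$.

**(B)** There are two disjoint sets of $k$ colors such that all $k^2$ pairs between them meet, at distinct nodes.

Divide the levels into blocks of length $s$. By (R0), the meetings in one block form a graph without four-cycles. If it has $b$ non-isolated vertices, it has at most $b^{3/2}\le b\sqrt{2k}$ edges. So there are at least $k^{3/2}/\sqrt2$ incidences between colors and blocks.

For one of the two sets and one parity of blocks, there are at least $J=\lfloor k^{3/2}/6\rfloor$ incidences. Choose a meeting for each of $J$ of them. The meetings chosen for one color are at least $s$ levels apart. Condition on the walks of the other set and apply (15) successively. By (14),
$$\mathbb P(\mathrm B)\le n^{2k-\kappa J+o(1)}=o(1).$$

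Fix an outcome in which (A) and (B) fail and (R4) holds.

*The construction does not stop.* Suppose a node $z$ has more than $d/10\ge2k^2$ forbidden edges. Each is witnessed by a pair $u,u'$ within distance four of $z$. By the girth bound, different edges have different pairs.

Each such pair met remotely from $z$. Otherwise the meeting, the two routing paths, and the path of length four through the siblings' parent would contain a cycle shorter than $g$. A graph with more than $2k^2$ edges contains a star or a matching with $k$ edges. Either gives (A).

*Property (R2).* Suppose $j\notin Q_v$ meets $k+1$ colors of $Q_v$. By (R1), these meetings are at distinct nodes. By (R0), at most one is not remote from $v$. This gives (A).

*Property (R3).* Suppose at least $d-3$ pairwise meeting colors lie in no single $Q_v$. By (R2), each $Q_v$ contains at most $k$ of them. Since $d-3>2k^3$, we can greedily choose $2k$ of them with no three in any $Q_v$. This gives (B). ∎

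## E Proof of Remarks 2.1 and 3.3

*Remark 2.1.* For these $d$, [15] gives infinitely many non-bipartite $d$-regular graphs with girth at least $\frac23\log_{d-1}n$ and nontrivial eigenvalues at most $2\sqrt{d-1}$ in absolute value. We use a switching argument in the style of [19].

Superimpose a red and a blue copy so that the girth $b$ of the resulting multigraph is maximal and, subject to this, the number of $b$-cycles is minimal. Suppose $b<g$. Some $b$-cycle changes color at a vertex $z$. Since $(2d)^{g+1}<n$, there is a vertex $z'$ at distance greater than $g$ from $z$. Exchange the red edges at $z$ and $z'$.

Consider a new cycle of length at most $b$. If it changes color at exactly one of $z,z'$, its edges formed an old walk from $z$ to $z'$, which is impossible. If it changes color at both, its edges formed two shorter closed trails, which is also impossible. So it was an old $b$-cycle that did not change color at $z$. The exchange thus improves the superposition, a contradiction.

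Join consecutive levels by the red and blue copies alternately. A cycle in this network projects to a non-backtracking closed walk in the superposition, so it has length at least $g$. ∎

*Remark 3.3.* We first show that any $I\subseteq L_0$ and $Y\subseteq L_D$ of equal size are joined by $|I|$ disjoint directed paths. Otherwise, Menger's theorem gives a separating set $X$ with $|X|<|I|$.

After deleting $X$, let $R_\ell$ be the nodes of $L_\ell$ that reach $I$, and let $R'_\ell$ be those reached from $Y$. These sets are disjoint. Put
$$p_\ell=|R_\ell|-|X\cap L_{>\ell}|,\qquad p'_\ell=|R'_\ell|-|X\cap L_{<\ell}|,$$
so that $p_0,p'_D\ge1$.

By Tanner's bound [12], $b$ nodes of one level have at least $b/(\lambda^2+(1-\lambda^2)b/n)$ neighbors in an adjacent level. This is at least $b+\frac12\min(b,n-b)$. Hence $p$ is nondecreasing, $p'$ is nonincreasing, and
$$p_{\ell+1}\ge p_\ell+\tfrac12\min(p_\ell,p'_\ell),\qquad p'_{\ell-1}\ge p'_\ell+\tfrac12\min(p_\ell,p'_\ell).$$
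Whichever sequence is smaller at the middle level has grown by a factor of at least $3/2$ at every step from its end. Thus $(3/2)^{\lfloor D/2\rfloor}\le n$, contradicting $D\ge6\ln n$.

Let $B$ have columns $m_v$. Specializing the weights to the disjoint paths shows that $\det B_{I,Y}$ is a nonzero polynomial. By Cauchy–Binet, the coefficient of $\prod_{v\in Y}\omega_v$ in $\det\Sigma_{I,I'}$ is $\det B_{I,Y}\det B_{I',Y}\ne0$. Condition 3 completes the proof. ∎
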